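# A SHORT PROOF OF THE FERGUSON–PHADIA THEOREM ON CENSORED DATA

Claude

*Autonomous unpublished manuscript*

Let $F$ be a random distribution function neutral to the right, and let some members of a sample from $F$ be censored on the right, inclusively or exclusively, at fixed points. Ferguson and Phadia showed that the posterior distribution of $F$ is again neutral to the right and found its moment generating function. We derive their theorem, for almost all values of the uncensored observations, from one computation of the marginal density of the data. The computation needs no Lévy or Poisson representation and no induction on the sample size. It covers ties, fixed discontinuities, a nonrandom component and infinite jumps together. For priors given by a Lévy formula without fixed discontinuities, it also yields the distribution of the jump at an observation.

*AMS subject classifications.* Primary 62C10; Secondary 62G05, 62N01.

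*Key words and phrases.* Process neutral to the right, censored data, posterior distribution, independent increments, marginal likelihood.

**1. Introduction and summary.** A sample $X_1,\dots,X_n$ is drawn from an unknown distribution function $F$. Some of the $X_j$ are seen exactly, and of each of the others we learn only that $X_j>x_j$ or that $X_j\ge x_j$, where $x_j$ is a given constant. The problem is to find the posterior distribution of $F$ when, under the prior, $Y_t=-\log(1-F(t))$ has independent increments.

Such priors, called neutral to the right, are due to Doksum [2], who treated uncensored samples; see also Ferguson [3]. Susarla and Van Ryzin [10] treated censored samples under a Dirichlet process prior. The general answer is Theorem 4 of Ferguson and Phadia [4]. They obtain it by iterating three theorems about a single observation, of which the deepest is quoted from Doksum.

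Later derivations by Hjort [7] and Kim [9] work with the Lévy measure of the cumulative hazard; Ghosal and van der Vaart [5, Chapter 13] give a textbook account. The most economical derivation known to us is that of James [8]. He represents a prior with no nonrandom component by a Poisson random measure, applies his Poisson process calculus to an uncensored sample, and adds fixed discontinuities afterwards. Closer to us in their tools are Hakizamungu and Rolin [6], who argue from prior and posterior independence properties, and Balan [1], who shows that neutrality is preserved by factoring the likelihood of an uncensored sample over regions.

The purpose of this paper is to prove the whole of the theorem of [4] directly from the definition of the prior. We enclose the distinct uncensored values in disjoint intervals. Independence of increments then gives an exact product formula for the marginal density of the data. The density does not depend on the intervals, so we may shrink them to points. Finally, a posterior moment of $1-F$ is the ratio of two such densities, the numerator having some extra censored observations.

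Several ingredients are old. Factoring the likelihood over a fixed partition is the method of [2] and of Theorem 3 of [4]. Conditioning on shrinking intervals and writing posterior moments as ratios of marginal likelihoods are standard devices. For the priors and samples he considers, James [8, Lemma 5.2] computes the marginal density by Poisson calculus. What shortens the argument here is that the intervals are not used to group the data. Each choice of intervals gives the density of the exact observations, so no martingale or differentiation theorem is required. We use only the existence of conditional distributions, Fubini's theorem, bounded convergence and the monotone class theorem.

The density is computed in Lemma 1 of Section 2, and the theorem is deduced from it there. As in [4], the theorem is expressed through the posterior distribution $H_u$ of the jump at a single observation. In Section 3, which the proof does not need, we evaluate $H_u$ for priors given by a Lévy formula without fixed discontinuities.

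**2. The posterior distribution for priors neutral to the right.** We identify a distribution function with its measure and write $S=1-F=e^{-Y}$, $F_0=\mathcal EF$ and $S_0=1-F_0$. The value $Y_t=\infty$ is allowed, with the conventions $0\cdot\infty=0$ and $0^0=1$.

2.1. *The pieces of a process neutral to the right.* Let $I$ be an interval of any type, possibly a single point. Let $S_I$ be the mass that $F$ gives to $I$ and all points to its right. When $S_I>0$, define the *piece* $F_I$ and the *increment* $W_I$ by
$$F_I=F|_I\,/\,S_I,\qquad e^{-W_I}=1-F_I(I).$$
Thus $W_I$ is the increment of $Y$ across $I$, and $F_I$ records the increments of $Y$ within $I$. We write $W_u$ for $W_{\{u\}}$, the jump at $u$. If the intervals $I_1<\dots<I_m$ partition the line, then
$$F=e^{-W_{I_1}-\dots-W_{I_{j-1}}}\,F_{I_j}\quad\text{on } I_j.\tag{2.1}$$

DEFINITION 1. $F$ is *neutral to the right* if, for every finite partition of the line into intervals, it is distributed as the measure built by (2.1) from independent pieces.

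The *prior distribution* of $F_I$ is then its conditional distribution given $S_I>0$. If $S_I=0$ a.s., the piece plays no part in (2.1), and we take $F_I=0$.

REMARK 1. The definition in [2] and [4] asks only for independence of the increments across intervals $(s,t]$. It is equivalent to ours. Indeed, it implies that given $S(t)>0$ the piece on $(t,\infty)$ is independent of $F$ on $(-\infty,t]$, since this is a statement about finite-dimensional distributions. Next, for $s<t$, the event $S(t-)>0$ and the piece on $[t,\infty)$ are determined on $\{S(s)>0\}$ by the piece on $(s,\infty)$. So, given $S(t-)>0$, the piece on $[t,\infty)$ is independent of $F$ on $(-\infty,s]$ for every $s<t$, and hence of $F$ on $(-\infty,t)$. Making such cuts from right to left gives Definition 1. The converse is immediate.

If $g$ is the sum of the indicators of finitely many left half-lines $D_j$, open or closed, put
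$$\exp\Big(-\int_I g\,dY\Big)=\prod_j\big(1-F_I(I\cap D_j)\big),\qquad L_I(g)=\mathcal E\exp\Big(-\int_I g\,dY\Big).\tag{2.2}$$
The first quantity is a function of $F_I$ alone, and it factors over any subdivision of $I$.

Now let $X$ be a sample of size one from $F$. Its marginal distribution is $F_0$. Let $\mathcal E_v$ denote expectation under a regular conditional distribution of $F$ given $X=v$. Let $G_v$ be the prior distribution of $W_v$, and $H_v$ its distribution given $X=v$. The latter is defined for $F_0$-almost all $v$, because $S(X-)>0$ a.s. On $I$ we have $F=S_IF_I$ with independent factors, so for measurable $\psi\ge0$,
$$\mathcal ES_I\cdot\mathcal E\int_I\psi(v,F_I)\,F_I(dv)=\mathcal E[\psi(X,F_I);\,X\in I]=\int_I\mathcal E_v\psi(v,F_I)\,F_0(dv).\tag{2.3}$$

2.2. *The marginal density of a censored sample.* Fix right half-lines $A_1,\dots,A_q$, open or closed, and positive integers $d_1,\dots,d_r$, where $q,r\ge0$. On the set of $\mathbf v=(v_1<\dots<v_r)$ define
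$$\nu(B)=\mathcal E\Big[\prod_{j=1}^qF(A_j)\int_B\prod_{i=1}^rF\{v_i\}^{d_i-1}F(dv_i)\Big].\tag{2.4}$$
The bracket is the probability, given $F$, that $q$ specified observations fall in $A_1,\dots,A_q$ respectively, and that specified groups of $d_1,\dots,d_r$ others are tied at values $v_1,\dots,v_r$ with $\mathbf v\in B$. The number of observations known to exceed $t$ is
$$a(t)=\#\{j:t\notin A_j\}+\sum_{i:\,v_i>t}d_i.\tag{2.5}$$
Put $v_0=-\infty$ and $v_{r+1}=\infty$.

LEMMA 1. *If $F$ is neutral to the right, then $\nu$ has the following density with respect to $F_0(dv_1)\cdots F_0(dv_r)$:*
$$p_a(\mathbf v)=\prod_{i=0}^rL_{(v_i,v_{i+1})}(a)\cdot\prod_{i=1}^r\frac1{S_0(v_i-)}\int_{[0,\infty]}e^{-a(v_i)s}(1-e^{-s})^{d_i-1}\,dH_{v_i}(s).\tag{2.6}$$

PROOF. Call $I_1\times\dots\times I_r$ a *box* if $I_1<\dots<I_r$ have disjoint closures and each $I_i$ is either the endpoint of some $A_j$ or an open interval with rational ends containing no such endpoint. There are countably many boxes, and every $\mathbf v$ is the intersection of a decreasing sequence of them. A box with some $\mathcal ES_{I_i}=0$ is null for both measures and may be ignored.

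Fix a box, and let $J_0<\dots<J_r$ be the intervals left when the $I_i$ are removed from the line. As $\mathbf v$ ranges over the box, neither the values of $a$ on the $J_i$ nor the numbers $a_i=a(v_i)$ change. By (2.1), the likelihood in (2.4) equals
$$\prod_{i=0}^r\exp\Big(-\int_{J_i}a\,dY\Big)\cdot\prod_{i=1}^re^{-a_iW_{I_i}}\,F_{I_i}\{v_i\}^{d_i-1}F_{I_i}(dv_i).$$
These $2r+1$ factors involve different pieces and so are independent. Take expectations, using (2.3) for each $I_i$. It follows that on the box $\nu$ has density
$$\prod_{i=0}^rL_{J_i}(a)\cdot\prod_{i=1}^r\frac{\mathcal E_{v_i}\big[e^{-a_iW_{I_i}}F_{I_i}\{v_i\}^{d_i-1}\big]}{\mathcal ES_{I_i}}.\tag{2.7}$$

Hence $\nu$ has a density $p$, and outside one null set $p(\mathbf v)$ equals (2.7) for *every* box containing $\mathbf v$. Enlarge the null set so that off it, for each $i$, we have $S_0(v_i-)>0$, and $S(v_i-)>0$ a.s. given $X=v_i$.

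Fix $\mathbf v$ outside this set and let the box decrease to $\mathbf v$. By continuity of the measure $F$,
$$S_{I_i}\to S(v_i-),\qquad e^{-W_{I_i}}\to e^{-W_{v_i}},\qquad F_{I_i}\{v_i\}\to1-e^{-W_{v_i}},$$
the last two on $\{S(v_i-)>0\}$. Also $J_i$ increases to $J=(v_i,v_{i+1})$, the event $\{S_{J_i}>0\}$ increases to $\{S_J>0\}$, and on the latter event each factor in (2.2) converges. Thus $L_{J_i}(a)\to L_J(a)$; if $S_J=0$ a.s., both sides are $1$. By bounded convergence, (2.7) tends to (2.6). ∎

2.3. *The posterior distribution.* We use the notation of [4]. Each of the $n$ observations is real ($X_j=x_j$), exclusively censored ($X_j>x_j$), or inclusively censored ($X_j\ge x_j$). The censoring points are constants, and the event that all the censorings occur is assumed to have positive probability.

Let $u_1<\dots<u_k$ be the distinct $x_j$, with $u_0=-\infty$ and $u_{k+1}=\infty$. At $u_i$ let there be $\delta_i$ real, $\lambda_i$ exclusive and $\mu_i$ inclusive observations. Put $h_i=\sum_{l>i}(\delta_l+\lambda_l+\mu_l)$ and $j(t)=\#\{i\ge1:u_i\le t\}$. The function (2.5) is then
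$$a=h_i\ \text{ on }(u_i,u_{i+1}),\qquad a(u_i)=h_i+\lambda_i.\tag{2.8}$$

Write $M_t(\theta)=\mathcal Ee^{-\theta Y_t}$ and $M_t^-(\theta)=\mathcal Ee^{-\theta Y_{t-}}$. Call $u$ a *fixed point of discontinuity* if $G_u$ is not concentrated at $0$. With integrals over $[0,\infty]$, define
$$C_u(\alpha,\beta)=\begin{cases}\int e^{-\alpha s}(1-e^{-s})^{\beta}\,dG_u(s)&\text{if $u$ is a fixed point of discontinuity,}\\[2pt] \int e^{-\alpha s}(1-e^{-s})^{\beta-1}\,dH_u(s)&\text{if it is not, and }\beta\ge1,\\[2pt] 1&\text{if it is not, and }\beta=0.\end{cases}$$

THEOREM 1 (Ferguson and Phadia). *Let $F$ be neutral to the right. For almost all values of the real observations, the posterior distribution of $F$ given the data is neutral to the right and has the following properties.*

(a) *It is built by* (2.1) *from independent pieces on the intervals $(u_i,u_{i+1})$ and independent jumps at the $u_i$. The piece on $J=(u_i,u_{i+1})$ has its prior distribution weighted by $e^{-h_iW_J}$ and renormalized. The jump at $u_i$ has distribution proportional to*
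$$e^{-(h_i+\lambda_i)s}(1-e^{-s})^{\delta_i-1}dH_{u_i}(s)\ \text{ if }\delta_i\ge1,\qquad e^{-(h_i+\lambda_i)s}\,dG_{u_i}(s)\ \text{ if }\delta_i=0.$$

(b) *For $\theta>0$,*
$$M_t(\theta\mid\text{data})=\frac{M_t(\theta+h_{j(t)})}{M_t(h_{j(t)})}\prod_{i=1}^{j(t)}\left[\frac{M^-_{u_i}(\theta+h_{i-1})}{M^-_{u_i}(h_{i-1})}\cdot\frac{C_{u_i}(\theta+h_i+\lambda_i,\delta_i)}{C_{u_i}(h_i+\lambda_i,\delta_i)}\cdot\frac{M_{u_i}(h_i)}{M_{u_i}(\theta+h_i)}\right].\tag{2.9}$$

A denominator in (2.9) can vanish only when $S_0(u_k)=0$ and $t\ge u_k$. Then $F(t)=1$ a.s., and the right side is to be read as $0$.

PROOF. The real observations have finitely many possible patterns of order and ties. Fix one, with distinct values $v_1<\dots<v_r$ and multiplicities $d_1,\dots,d_r$, and let the $A_j$ be the censoring half-lines. On this pattern the data are distributed according to $\nu$, so $p_a(\mathbf v)>0$ for almost all data.

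For such $\mathbf v$, let $Q_{\mathbf v}$ be the distribution built by (2.1) from the following independent parts:

- on each $J=(v_i,v_{i+1})$, the prior piece weighted by $\exp(-\int_Ja\,dY)$;
- at each $v_i$, a jump with distribution proportional to $e^{-a(v_i)s}(1-e^{-s})^{d_i-1}dH_{v_i}(s)$.

The normalizing constants are factors of $p_a(\mathbf v)$, hence positive. Each weight factors over any subdivision of $J$, so it preserves the independence of the smaller pieces. Therefore $Q_{\mathbf v}$ has the independence required in Definition 1. By (2.8), subdividing at the censoring points shows that it is the distribution described in (a).

Let $\Phi=S(t_1)\cdots S(t_l)=\exp(-\int g\,dY)$, where $g(t)=\#\{j:t\le t_j\}$. Inserting $\Phi$ in the bracket of (2.4) adds the half-lines $(t_j,\infty)$ to the $A_j$, and so changes $a$ to $a+g$. By Lemma 1, the resulting measure, which is at most $\nu$, has density $p_{a+g}$. Comparing (2.6) with the definition of $Q_{\mathbf v}$ factor by factor gives $p_{a+g}(\mathbf v)=p_a(\mathbf v)\int\Phi\,dQ_{\mathbf v}$. Hence
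$$\mathcal E[\Phi;\ \text{the pattern and the censorings occur, and }\mathbf v\in B]=\int_B\Big(\int\Phi\,dQ_{\mathbf v}\Big)\nu(d\mathbf v).$$
The functions $\Phi$ are bounded, include $1$, are closed under multiplication, and generate the $\sigma$-field of $F$. By the monotone class theorem, the identity holds for all bounded measurable $\Phi$. Thus $Q_{\mathbf v}$ is the posterior distribution. This proves neutrality and (a).

For (b), suppose first that $u$ is a fixed point of discontinuity. Then (2.3) with $I=\{u\}$ shows that $dH_u(s)$ is proportional to $(1-e^{-s})\,dG_u(s)$. So in every case the jump at $u_i$ has as its posterior moment generating function the middle ratio in the bracket of (2.9).

Next, weighting an increment $W$ by $e^{-hW}$ changes its moment generating function $m(\theta)$ to $m(\theta+h)/m(h)$. On $(u_{i-1},u_i)$ we have $m=M^-_{u_i}/M_{u_{i-1}}$ and $h=h_{i-1}$, where $M_{-\infty}=1$. On $(u_{j(t)},t]$ we have $m=M_t/M_{u_{j(t)}}$ and $h=h_{j(t)}$. The product of these factors and those of the jumps is (2.9). ∎

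Under squared error loss, the Bayes estimate of $S(t)$ is obtained by taking $\theta=1$. Write $R_t(h)=M_t(h+1)/M_t(h)$, and define $R_t^-$ from $M_t^-$ in the same way.

COROLLARY. *With the assumptions and the convention of Theorem 1,*
$$\mathcal E(S(t)\mid\text{data})=R_t(h_{j(t)})\prod_{i=1}^{j(t)}\frac{R^-_{u_i}(h_{i-1})}{R_{u_i}(h_i)}\cdot\frac{C_{u_i}(h_i+\lambda_i+1,\delta_i)}{C_{u_i}(h_i+\lambda_i,\delta_i)}.$$

REMARK 2. The words "almost all" are implicit in [4] and cannot be dropped, since $H_u$ and the posterior are themselves determined only up to null sets. The theorem also covers the scheme in which $X_j$ is censored whenever it passes a given $y_j$. Once it is known which observations were censored, that scheme merely restricts the sets $B$ in the proof.

**3. The jump at an observation.** Lemma 1 also identifies $H_u$. Suppose that
$$M_t(\theta)=\exp\Big\{-\theta b(t)-\int_{(-\infty,t]\times(0,\infty)}(1-e^{-\theta s})\,N(du,ds)\Big\}.\tag{3.1}$$
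Here $b$ is continuous and nondecreasing with $b(-\infty)=0$, the measure $N$ gives no mass to any line $\{u\}\times(0,\infty)$, and the integral is finite for all $t$ and $\theta\ge0$. Let $\varepsilon_0$ be the unit mass at $0$. The next formula is a form of the description of $H_u$ in [3].

THEOREM 2. *If $F$ is neutral to the right and satisfies* (3.1), *then*
$$H_u(ds)\,\frac{F_0(du)}{S_0(u)}=\varepsilon_0(ds)\,db(u)+(1-e^{-s})\,N(du,ds).\tag{3.2}$$

PROOF. Let $\theta$ be a nonnegative integer, and put $\hat H_u(\theta)=\int e^{-\theta s}dH_u(s)$. Apply Lemma 1 with $r=d_1=1$, with $\theta$ half-lines equal to $(t,\infty)$, and with $B=(-\infty,t]$. Since $M_u$ is positive and continuous in $u$, this gives
$$M_t(\theta)-M_t(\theta+1)=\int_{-\infty}^tM_u(\theta+1)\,\frac{M_t(\theta)}{M_u(\theta)}\,\hat H_u(\theta)\,\frac{F_0(du)}{S_0(u)}.$$
Dividing by $M_t(\theta)$, we find $-dR_u(\theta)=R_u(\theta)\hat H_u(\theta)F_0(du)/S_0(u)$. Therefore
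$$\int_{-\infty}^t\hat H_u(\theta)\,\frac{F_0(du)}{S_0(u)}=-\log R_t(\theta)=b(t)+\int_{(-\infty,t]\times(0,\infty)}e^{-\theta s}(1-e^{-s})\,N(du,ds).$$
So the two sides of (3.2) give the same finite integral to $e^{-\theta s}$ over $\{u\le t\}$, for every $t$ and for $\theta=0,1,2,\dots$. A finite measure on $[0,1]$ is determined by its moments, and (3.2) follows. ∎

For a homogeneous process, $b=0$ and $N(du,ds)=d\gamma(u)\,dN_1(s)$. Then (3.2) says that $dH_u(s)$ is proportional to $(1-e^{-s})\,dN_1(s)$ for almost all $u$. This is Theorem 5 of [4], stated there without proof.
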